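# Dealer-free Secure Aggregation Under Unreliable Communication: The Collusion Threshold of One-round Cooperation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cooperative secure aggregation, $K$ clients exchange one round of messages and then upload once. Any link may fail, and the server must obtain the exact sum of all $K$ inputs and nothing more. Coded schemes for this setting take their keys from a trusted dealer. We determine how much collusion can be tolerated without one. We consider finite-field inputs, private links, and an honest-but-curious coalition of the server and $t$ clients, fixed before the links fail. If client-to-client links and uplinks succeed independently with fixed probabilities $q\in(0,1]$ and $u\in(0,1)$, the largest tolerable $t$ is

$$K\,\frac{uq}{1-u+uq}\ \pm\ O\big(\sqrt{K\log K}\big).$$

We also find the threshold for heterogeneous links with suitably bounded probabilities, and for coalitions that overhear lost uploads. The converse holds for all protocols, linear or not, with messages of any length. At any fixed fraction below the threshold, a linear protocol has exponentially small outage and leakage and, for long inputs, constant communication per client and input symbol. Finally, for an arbitrary law of link failures, a linear program gives the optimal outage–leakage trade-off up to a term exponentially small in the input length. The protocol for this last result has exponential size.

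## I. Introduction

### A. Backgrounds

Secure aggregation (SA) lets a federated learning server add up model updates without seeing them. Over unreliable links, the usual remedy is to aggregate whichever clients survive. This can bias training and reveals partial sums.

Weng, Ren, Zhao, Xiao and Skoglund [1] proposed a different approach, SecCoGC. Clients relay for one another, so the server can recover the sum over *all* clients despite random failures on both hops. There is one exchange among clients and one upload, and no client learns which of its messages arrived.

SecCoGC relies on zero-sum keys that a trusted third party delivers in advance. The clients cannot simply generate such keys over the same network: a mask that is sent but not received does not cancel, and its sender does not know this. Nor can they simply add up secret shares, since each relay holds shares from a different random set of clients. This leaves a basic question:

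*Can one-round cooperation be made secure without a dealer, and against how many colluding clients?*

We show that the answer is a sharp threshold. It can lie far above the fraction $uq$ of relays that give a client a working path to the server. For $u=0.9$ and $q=0.3$, that fraction is $27\%$, yet $72\%$ of the clients may collude when $K$ is large.

### B. Related Works

**SA with failing links.** Besides [1], Lu *et al.* [2] treat individual link failures. They use dealer-supplied randomness and an additional exchange among helpers that depends on the failure pattern.

**SA without a dealer.** SwiftAgg+ [3] tolerates dropouts, where a dropped client is silent toward everyone. Yi *et al.* [4] find the capacity of SA with user-generated keys over reliable links. Zhu, Wan and Caire [5] treat dropouts with a separate mask-elimination phase. Damgård *et al.* [6] study two-round secure computation in which an adversary drops a bounded number of each party's messages. To our knowledge, no earlier work determines the collusion threshold under random link failures.

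**Techniques used here.**

- Adding secret shares is classical [7], [8], and we use ramp codes [9].
- Our release step is a form of conditional disclosure [10]. Opening a mask when a party is missing follows the idea of [11].
- Our converse is a replay argument of the residual-function type [12].
- Our general protocol uses one sharing per authorized set, as in [13], and a connectivity argument like that of [14].

### C. Our Contributions

**(C1)** For every law of link failures, including sparse and correlated networks, we characterize the optimal outage–leakage trade-off up to $|\mathbb F|^{-D}$, where inputs lie in $\mathbb F^D$ (Theorem 1).

**(C2)** For independent links with client-to-client success probabilities bounded away from zero, we construct a linear protocol of polynomial size that approaches an explicit threshold $t^\star$ (Theorem 2). Its main component is a transfer step whose collusion tolerance depends on the link quality of only one of its two endpoints.

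**(C3)** If uplink outage probabilities are also bounded away from zero, no protocol can exceed $t^\star$ by $\sqrt K$ with vanishing outage and leakage (Theorem 3).

## II. System Model and Preliminaries

### A. Communication and Network Model

Client $k\in[K]$ holds $x_k\in\mathbb F^D$, where $\mathbb F$ is a finite field. Clients have independent private coins and may use a public coin. There is no other setup. A protocol has two steps.

1. Each client $m$ sends a private message to each client $k$. It arrives if $\tau_{k,m}=1$ and is lost otherwise, with $\tau_{k,k}=1$. Client $k$ learns $U_k=\{m:\tau_{k,m}=1\}$.
2. Each client $k$ uploads a function of what it knows. The upload reaches the server if $\tau_k=1$.

The server decodes from the set $L=\{k:\tau_k=1\}$ and the uploads of its members. The *outage probability* $P_O$ is the maximum over inputs of the probability that its output differs from $\sum_kx_k$.

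A further bit $\nu_k\ge\tau_k$ indicates that the adversary sees upload $k$. Taking $\nu_k=\tau_k$ gives the erasure model of [1]. Taking $\nu_k=1$ models uploads that are overheard or merely late. The *network state* $\omega$ consists of all these bits and is independent of the inputs and coins.

### B. Threat Model

The server colludes with a set $T$ of at most $t\le K-2$ clients. This set is fixed before $\omega$ and the coins are drawn. The other clients are called *honest*, and everyone follows the protocol. The coalition's *view* consists of:

- the state $\omega$ and the public coin;
- the inputs, coins and received messages of $T$;
- all uploads with $\nu_k=1$.

The *leakage* $\delta$ is the largest total variation distance between the views under inputs $x$ and $x'$. The maximum is over $|T|\le t$ and over $x,x'$ that agree on $T$ and have the same sum. Thus partial sums must stay hidden even when decoding fails. We write $\zeta=|\mathbb F|^{-D}$.

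To prove privacy for a given $\omega$, we exhibit an *invisible translation*. This is a fixed shift of the honest clients' uniform coins that turns an execution on $x$ into an execution on $x'$ with the same view. If one exists, the two views have the same law.

### C. Ramp Codes

Fix integers $1\le\ell\le d$. Give each share holder $k$ its own $n_k$ nonzero points of $\mathbb F$, and write $n(S)=\sum_{k\in S}n_k$. To share $\ell$ symbols, use them as the lowest coefficients of an otherwise uniform polynomial of degree less than $d$. Share $k$ lists its values at the points of $k$. Longer vectors are shared block by block, so share $k$ is $n_k/\ell$ times as long as the secret. A sum of sharings is a sharing of the sum.

Call $S$ *sufficient* if $n(S)\ge d$, and call $E$ *blind* if $n(E)\le d-\ell$.

**Lemma 1.** The shares of a sufficient set determine the secret. For a blind set $E$, there is a linear map $h\mapsto e(h)$ such that $e(h)$ is a sharing of $h$ whose shares $e_k(h)$ vanish for $k\in E$.

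*Proof.* The first claim is interpolation. For the second, regard $h$ as a polynomial of degree less than $\ell$. Take $h(z)+z^\ell h'(z)$, where $h'$ is the polynomial of degree less than $n(E)$ that interpolates $-h(z)/z^\ell$ on the points of $E$. ∎

We also use Hoeffding's inequality [15]. A sum of at most $K$ independent variables in $[0,W]$ exceeds its mean by $y$ with probability at most $e^{-2y^2/(KW^2)}$. The same bound holds for falling below the mean.

## III. Forgeable Patterns

In this section $\omega$ has an arbitrary law. The server's output depends on $\omega$ only through the *pattern*

$$\pi(\omega)=(L,(U_k)_{k\in L}).$$

A pattern is *covering* if $\bigcup_{k\in L}U_k=[K]$.

**Definition 1.** A pattern $\pi'=(L',(U'_k)_{k\in L'})$, with $k\in U'_k$ for each $k\in L'$, is *forgeable* by $T$ at $\omega$ if the honest clients split into nonempty sets $A$ and $B$ such that:

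- **(F1)** every $k\in A\cap L'$ has $\nu_k=1$, $U'_k=U_k$ and $U'_k\cap B=\emptyset$;
- **(F2)** every $k\in B\cap L'$ has $U'_k\cap A=\emptyset$;
- **(F3)** every $k\in T\cap L'$ has $U'_k\cap A\subseteq U_k$.

Let $\Phi_T(\omega)$ be the set of these patterns. A maximum over an empty set is taken to be $0$.

Such a pattern lets the coalition rerun the decoder with the real clients of $A$ and invented clients in place of $B$.

**Lemma 2 (Replay).** Fix any protocol. Let $\varphi(\pi)$ be its probability of correct decoding under pattern $\pi$ on independent uniform inputs. Then for every $|T|\le t$,

$$\mathbb E\max_{\pi'\in\Phi_T(\omega)}\varphi(\pi')\le\delta+\zeta .$$

Replay turns out to be the only obstruction. Call $(\eta,\sigma)$ *admissible* if some function $\varphi$ from patterns to $[0,1]$, vanishing on non-covering patterns, satisfies

$$\mathbb E\,\varphi(\pi(\omega))\ge1-\eta,\qquad \mathbb E\max_{\pi'\in\Phi_T(\omega)}\varphi(\pi')\le\sigma\quad\text{for all }|T|\le t. \tag{1}$$

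With one extra variable for each maximum, this is a finite linear program.

**Theorem 1 (Arbitrary networks).**

(a) If $(\eta,\sigma)$ is admissible, some protocol has $P_O\le\eta$ and $\delta\le\sigma$.

(b) For every protocol, $(P_O+\zeta,\ \delta+\zeta)$ is admissible.

Lemma 2 and Theorem 1 are proved in Appendix A.

**Remark 1.** The protocol in (a) runs one instance per pattern, so it can have size $2^{\Theta(K^2)}$. The next section avoids this for independent links.

## IV. Dealer-free Cooperative Aggregation

From now on we make the following assumption.

**Assumption 1.** The bits $\tau_{k,m}$ and the pairs $(\tau_k,\nu_k)$ are mutually independent. Write

$$q_{k,m}=1-p_{k,m}=\Pr(\tau_{k,m}=1),\qquad u_k=\Pr(\tau_k=1),\qquad v_k=\Pr(\nu_k=1).$$

For some $\rho>0$, all $q_{k,m}\ge\rho$.

Define

$$\theta_{k,m}=\max\Big\{u_kq_{k,m},\ \frac{u_k-v_kp_{k,m}}{1-v_kp_{k,m}}\Big\},\qquad t^\star=\min_m\sum_{k\ne m}\theta_{k,m}. \tag{2}$$

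Note that $\theta_{k,m}\le u_k$. When $v_k=u_k$, the second entry attains the maximum and equals $u_kq_{k,m}/(1-u_k+u_kq_{k,m})$.

Fix an integer $\Delta$ with $8\le\Delta\le t^\star-t$. Put

$$\lambda=\frac{10}{\rho^2\Delta},\qquad \varepsilon=\exp\Big(-\frac{\rho^4\Delta^2}{32K}\Big),$$

and assume $|\mathbb F|>\lambda K^2$.

### A. Helper Modes and Codes

Set $o_{k,m}=1$ if the second entry in (2) is the larger, and $o_{k,m}=0$ otherwise. This bit tells helper $k$ what to do when it misses client $m$: open what it holds if $o_{k,m}=1$, and abstain otherwise.

Each ordered pair $(i,c)$ of distinct clients has two ramp codes over the *helpers* $k\notin\{i,c\}$. Each code has a gate bit $\chi_k$ for every helper, and a reference client $m$.

| Code | Gate $\chi_k$ | Reference $m$ |
|---|---|---|
| Release code of $(i,c)$ | $\tau_{k,i}$ | $c$ |
| Transfer code of $(i,c)$ | $\tau_{c,k}$ | $i$ |

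For either code, the *useful* and *exposed* helpers are

$$S=\{k:\ \chi_k=1,\ \tau_k=1,\ \text{and }(\tau_{k,m}=1\text{ or }o_{k,m}=1)\},$$

$$E=\{k:\ \chi_k=1,\ \text{and }(k\in T\text{ or }(\tau_{k,m},o_{k,m},\nu_k)=(0,1,1))\}.$$

**Lemma 3.** Each code can be chosen, independently of $T$, with $\ell=K$ and all $n_k\le\lambda K$, so that

$$\Pr(S\text{ is not sufficient})\le\varepsilon,\qquad \Pr(E\text{ is not blind})\le\varepsilon\quad\text{for every }|T|\le t.$$

The proof is in Appendix B.

### B. Conditional Release

In $\mathsf{Release}(i,c;z)$, the source $i$ knows $z$ at the outset. The controller $c$ decides after the exchange whether the server should obtain $z$.

*Exchange.* Client $i$ shares $z$ with the release code and sends share $z_k$ to helper $k$. Client $c$ sends a fresh uniform pad $\kappa_k$ to helper $k$.

*Upload.*

1. A helper that heard both $i$ and $c$ uploads $z_k+\kappa_k$.
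2. A helper that heard $i$ but missed $c$ uploads $z_k$ if $o_{k,c}=1$. In all remaining cases it uploads nothing.
3. Client $c$ *consents* by uploading all the pads $\kappa_k$.

### C. Masked Transfer

In $\mathsf{Transfer}(i,c;x,y)$, client $i$ holds $x$ and client $c$ holds $y$. The server should obtain $x+y$ whenever the uplink of $c$ works. If $i=c$, the client uploads $x+y$.

Otherwise, $i$ computes a sharing $(f_k)$ of $x$, and $c$ computes a sharing $(g_k)$ of $y$, both with the transfer code. These shares are not sent directly. For each helper $k$ the parties proceed as follows.

*Exchange.* Client $i$ sends a fresh uniform pad $r_k$ to $k$, and $k$ sends a fresh uniform pad $s_k$ to $c$. In parallel, they start

$$\mathsf{Release}(i,c;f_k+r_k)\qquad\text{and}\qquad\mathsf{Release}(i,k;r_k).$$

*Upload.*

1. If $c$ heard $k$, it uploads $g_k+s_k$ and consents to the first release.
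2. If $k$ heard $i$, it uploads $r_k+s_k$.
3. If $k$ missed $i$ and $o_{k,i}=1$, it uploads $s_k$ and consents to the second release.

No other consent is given.

The first release is the key step. A colluding helper that $c$ did not hear gains nothing, because $c$ withholds consent. Failures on links into $c$ therefore thin the useful and exposed sets by the same factor, and do not lower the collusion tolerance of the transfer code.

### D. Aggregation

The *outer code* is the ramp code over all $K$ clients with $n_c=1$, $\ell=\lfloor\Delta/2\rfloor$ and $d=t+\ell$.

**Algorithm 1.**

1. Each client $i$ computes a sharing $(x_{i,c})_{c\in[K]}$ of $x_i$ with the outer code.
2. Each client $c$ draws $(y_{i,c})_{i\in[K]}$ uniformly subject to $\sum_iy_{i,c}=0$.
3. All instances $\mathsf{Transfer}(i,c;x_{i,c},y_{i,c})$ run in parallel with independent coins. Each client $k$ appends $U_k$ to its upload.
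4. For each $c\in L$, the server adds the transfer outputs over $i$ to obtain $\sum_ix_{i,c}$. It then decodes the outer code.

No exchange message depends on anything received. The algorithm therefore uses one exchange and one upload.

## V. Outage and Privacy Analysis

**Theorem 2 (Achievability).** Under Assumption 1, let $\Delta$ be an integer with $8\le\Delta\le t^\star-t$, and let $|\mathbb F|>10K^2/(\rho^2\Delta)$. Then Algorithm 1 satisfies

$$\max\{P_O,\delta\}\le2K^2\exp\Big(-\frac{\rho^4\Delta^2}{32K}\Big).$$

Over both hops, each client sends $O\big(\rho^{-4}(K/\Delta)^3(D+K^3)\big)$ field symbols.

The proof is in Appendix B. For fixed $\rho$, $\Delta=\Omega(K)$ and $D\ge K^3$, the cost is $O(D)$ symbols per client. A smaller field is handled by grouping symbols into elements of an extension field, which adds a logarithmic factor to the $K^3$ term.

**Theorem 3 (Converse).** Under Assumption 1, let $m$ attain the minimum in (2), and suppose $u_m<1$. If $t^\star\le t\le K-2$, every protocol satisfies

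$$\delta+\frac{P_O}{1-u_m}\ \ge\ 1-|\mathbb F|^{-D}-\exp\Big(-\frac{2(t-t^\star)^2}{K}\Big).$$

The proof is in Appendix C.

**Corollary 1 (Collusion threshold).** Fix $\rho>0$. Suppose Assumption 1 holds and $\rho\le u_k\le1-\rho$ for all $k$. As $K\to\infty$, outage and leakage can both vanish if

$$t\le t^\star-10\rho^{-2}\sqrt{K\ln K},$$

and they cannot both vanish if $t\ge t^\star+\sqrt K$.

*Proof.* For the first claim, take $\Delta=\lfloor10\rho^{-2}\sqrt{K\ln K}\rfloor$ in Theorem 2, which gives a bound of $O(1/K)$. For the second, Theorem 3 gives $\delta+P_O/\rho\ge\frac12-e^{-2}$. ∎

**Remark 2 (Role of link knowledge).** Beyond what it observes, the coalition in Appendix C needs only the $K-1$ bits $\tau_{k,m}$. It can try all their values and output a list of guesses. Hence Theorem 3 also holds when $\omega$ is hidden, with $|\mathbb F|^{-D}$ replaced by $2^{K-1}|\mathbb F|^{-D}$.

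**Remark 3 (Role of a second exchange).** The threshold is specific to one-round cooperation. With a second exchange, each upload of Algorithm 1 can be erasure-coded and relayed through all other clients. Under the assumptions of Corollary 1, all uploads then arrive except with exponentially small probability. Theorem 2 applies with $u_k=v_k=1$, for which $t^\star=K-1$. One more exchange thus tolerates $K-O(\sqrt{K\log K})$ colluders.

## VI. Numerical Examples

The table evaluates the limiting fraction $t^\star/K$ for homogeneous links. The first row uses the connectivities of the symmetric experiments in [1]. These are values of (2), not simulations, and the error bound of Theorem 2 is useful only for large $K$.

| $u$ | $q$ | Working paths $uq$ | Threshold, $v=u$ | Threshold, $v=1$ |
|---|---|---|---|---|
| 0.70 | 0.90 | 0.630 | 0.677 | 0.667 |
| 0.50 | 0.50 | 0.250 | 0.333 | 0.250 |
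| 0.90 | 0.30 | 0.270 | 0.730 | 0.667 |
| 0.99 | 0.10 | 0.099 | 0.908 | 0.900 |

Good uplinks compensate for very poor client-to-client links. At $q=1$ the threshold is $u$, matching the familiar condition that surviving clients outnumber colluders [3].

## VII. Conclusion

For honest-but-curious coalitions fixed in advance and the dense independent networks of Corollary 1, one-round cooperation can do without a key dealer up to $t^\star$ colluders and no further, apart from a window of width $O(\sqrt{K\log K})$. For other link laws, Theorem 1 reduces the question to a linear program.

We have not shown that the factor $(K/\Delta)^3$ is necessary. Efficient optimal protocols for sparse networks, and security against clients who deviate from the protocol, also remain open.

## Appendix A. Proofs of Lemma 2 and Theorem 1

### A. Proof of Lemma 2

Let the inputs $X$ be uniform. Given $\omega$, the coalition selects $\pi'\in\Phi_T(\omega)$ maximizing $\varphi$, together with a split $(A,B)$, by a fixed rule. It gives up if $\Phi_T(\omega)$ is empty.

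It invents uniform inputs and fresh private coins for the clients of $B$. Consider the virtual execution under $\pi'$ in which $A\cup T$ keep their real inputs and coins, while $B$ uses the invented ones. The coalition can obtain every upload that reaches the virtual server:

- For $k\in A\cap L'$, (F1) shows that the virtual upload equals the real one and was seen.
- For $k\in B\cap L'$, (F2) shows that $k$ hears only from $B\cup T$. The coalition can compute those messages.
- For $k\in T\cap L'$, (F3) shows that all required messages from $A$ were really received. The coalition can compute the others.

Given $\omega$, the virtual inputs are uniform and the coins have the correct law. The decoder therefore returns the virtual sum with probability $\varphi(\pi')$. Subtracting the inputs of $T$ and the invented inputs gives $\sum_{k\in A}X_k$. So the coalition guesses this partial sum with probability $\mathbb E\max_{\pi'}\varphi(\pi')$.

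Now let $Z$ be independent and uniform among the zero-sum input vectors supported on honest clients. Run the real protocol on $X+Z$ instead of $X$. For each value of $(X,Z)$, this changes the view by at most $\delta$ in total variation. The probability that the guess equals $\sum_{k\in A}X_k$ thus changes by at most $\delta$.

However, $Z$ is independent of $X+Z$ and $\omega$. Since $A$ and $B$ are nonempty, $\sum_{k\in A}Z_k$ is uniform. The guess is now correct with probability at most $\zeta$. ∎

### B. Proof of Theorem 1(b)

Take $\varphi$ from Lemma 2, so that $\mathbb E\,\varphi(\pi(\omega))\ge1-P_O$. Under a non-covering pattern, the output is independent of some client's input, so $\varphi\le\zeta$. Reset $\varphi$ to zero on these patterns. Then (1) holds for $(P_O+\zeta,\delta+\zeta)$. ∎

### C. Proof of Theorem 1(a)

Draw a public coin $\xi$ uniformly from $(0,1)$. Call $\pi'$ *active* if $\varphi(\pi')>\xi$. For each active $\pi'=(L',(U'_k))$, run the following instance with independent coins.

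- Client $m$ splits $x_m$ into uniform additive pieces $z_{k,m}$, one for each $k\in L'$ with $m\in U'_k$. It sends $z_{k,m}$ to $k$. At least one piece exists because $\pi'$ is covering.
- Client $k\in L'$ uploads $\sum_{m\in U'_k}z_{k,m}$ if $U_k=U'_k$, and uploads nothing otherwise.

Each client also uploads $U_k$. If the real pattern is active, the server adds the uploads of its instance and obtains the sum. Hence $P_O\le\eta$.

By (1), with probability at least $1-\sigma$ no active pattern is forgeable by $T$. Fix such $(\omega,\xi)$ and an active $\pi'$. It suffices to find an invisible translation for this instance.

Form a graph on the honest clients by joining $m$ and $k$ whenever $k\in L'$ and $m\in U'_k$. For such an edge, add $h$ to $z_{k,m}$ and subtract $h$ from $z_{k,k}$. This moves $h$ from $x_k$ to $x_m$ and leaves the view unchanged. Along a spanning tree, these moves realize every zero-sum change of inputs within a component.

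Call a component *open* if it contains either of the following:

- a client $k\in L'$ with $\nu_k=0$ or $U_k\ne U'_k$;
- a client $m$ with an undelivered piece $z_{k,m}$ addressed to some $k\in T$.

In the first case $z_{k,k}$ can be changed invisibly, and in the second case $z_{k,m}$ can. So every change of inputs within an open component is realizable.

Suppose a component $A$ is neither open nor the whole honest set. Then $A$ and the remaining honest clients $B$ satisfy (F1)–(F3), a contradiction. Hence either all components are open or the graph is connected. In both cases, every zero-sum change of the honest inputs is realizable. Thus $\delta\le\sigma$. ∎

## Appendix B. Proof of Theorem 2

### A. Proof of Lemma 3

Fix a code with reference $m$. For each helper $k$, put

$$\gamma_k=\Pr(\chi_k=1),\qquad a_k=u_k(q_{k,m}+o_{k,m}p_{k,m}),\qquad b_k=o_{k,m}v_kp_{k,m}.$$

By the choice of $o_{k,m}$, we have $\theta_{k,m}=(a_k-b_k)/(1-b_k)$.

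The gate $\chi_k$, the bit $\tau_{k,m}$ and the pair $(\tau_k,\nu_k)$ concern distinct links. Different helpers also involve disjoint sets of links. Therefore $\Pr(k\in S)=\gamma_ka_k$, while $\Pr(k\in E)$ equals $\gamma_k$ for $k\in T$ and $\gamma_kb_k$ otherwise.

Assign the weights

$$w_k=\frac1{\gamma_k(1-b_k)}\le\rho^{-2},$$

and let $\beta=\sum_kb_k/(1-b_k)$. All sums run over the helpers. Then

$$\mathbb E\,w(S)=\beta+\sum_k\theta_{k,m}\ge\beta+t^\star-1,\qquad \mathbb E\,w(E)=\beta+|T\setminus\{i,c\}|\le\beta+t.$$

Since $\Delta\ge8$, we have $t^\star-1-\Delta/8\ge t+3\Delta/4$. By Hoeffding's inequality with deviation $\Delta/8$, each of

$$w(S)\ge\beta+t+\tfrac{3\Delta}4,\qquad w(E)\le\beta+t+\tfrac\Delta8$$

fails with probability at most $\varepsilon$.

Choose

$$N=\lceil8K/\Delta\rceil,\qquad n_k=\lceil Nw_k\rceil,\qquad d=\lceil N(\beta+t+3\Delta/4)\rceil.$$

Since $\Delta\le K$, we have $N\le9K/\Delta$ and $n_k\le\lambda K$. The field therefore has enough points.

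The first inequality gives $n(S)\ge d$. The second gives

$$n(E)\le Nw(E)+K\le N(\beta+t+\Delta/4)\le d-N\Delta/2\le d-K.$$

So $S$ is sufficient and $E$ is blind. ∎

### B. Outage

There are $2K(K-1)$ release and transfer codes. Suppose all their useful sets are sufficient.

Consider a release whose controller consents and has a working uplink. Every useful helper supplies $z_k$ or $z_k+\kappa_k$, and the server knows the pads. It therefore recovers $z$.

Consider a transfer with $i\ne c$ and $\tau_c=1$, and let $k$ be useful. The server obtains:

- $f_k+r_k$ from the first release;
- $g_k+s_k$ from $c$;
- $r_k+s_k$, either directly or from $s_k$ and the second release.

It therefore knows $f_k+g_k$ on a sufficient set, and recovers $x+y$.

Consequently, the server obtains $\sum_ix_{i,c}$ for every $c\in L$. These are outer shares of $\sum_ix_i$. Since $\mathbb E|L|\ge t^\star\ge t+\Delta$, Hoeffding's inequality gives $|L|\ge t+\Delta/2$ except with probability $e^{-\Delta^2/(2K)}\le\varepsilon$. A union bound gives $P_O\le2K^2\varepsilon$.

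### C. Privacy

Fix $T$. Except with probability $2K^2\varepsilon$, all exposed sets are blind. Fix such a state $\omega$. We build an invisible translation in three steps. Uploads of colluders are functions of the view and need no separate check.

**Step 1: Release.** *Suppose $i$ and $c$ are honest, and either $c$ does not consent or $\nu_c=0$. Then $z$ can be changed by any $h$ invisibly, using only the coins of this instance.*

Add to the sharing the sharing $e(h)$ from Lemma 1, which vanishes on $E$. For each honest helper that heard both $i$ and $c$, subtract $e_k(h)$ from $\kappa_k$. We check the view.

- A colluding helper either missed its share or lies in $E$. Its pad is unchanged.
- An honest helper that heard both clients uploads the same value as before.
- An honest helper whose unmasked share is seen lies in $E$.
- The controller's pads are not seen in any upload.

So the view is unchanged.

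**Step 2: Transfer.** *Suppose $i$ and $c$ are honest. Then $(x,y)$ can be changed to $(x+h,y-h)$ invisibly, using only the coins of this instance and its releases.*

This is immediate if $i=c$. Otherwise take $e(h)$ vanishing on the exposed set $E$ of the transfer code. Add it to $(f_k)$ and subtract it from $(g_k)$. There are three cases for a helper $k$.

1. **$k\in E$.** Then $e_k(h)=0$, and nothing changes.
2. **$\tau_{c,k}=0$.** Then $c$ neither uploads $g_k+s_k$ nor consents. Only the value $f_k+r_k$ in the first release is affected, and Step 1 hides this change.
3. **$\tau_{c,k}=1$ and $k\notin E$.** Then $k$ is honest. Subtract $e_k(h)$ from $r_k$ and add it to $s_k$. The sums $f_k+r_k$, $g_k+s_k$ and $r_k+s_k$ are all unchanged. The value $s_k$ alone, and the consent of $k$, are seen only if $(\tau_{k,i},o_{k,i},\nu_k)=(0,1,1)$, which would put $k$ in $E$. So neither is seen, and Step 1 hides the change of $r_k$ in the second release.

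**Step 3: Aggregation.** Let the inputs change by $(h_i)$, where $h_i=0$ on $T$ and $\sum_ih_i=0$. The set $T$ is blind for the outer code. Let $e$ be the corresponding linear map from Lemma 1.

Add $e_c(h_i)$ to $x_{i,c}$, and subtract it from $y_{i,c}$. By linearity $\sum_ie_c(h_i)=0$, so the masks of each $c$ still sum to zero. The change is zero whenever $i\in T$ or $c\in T$. Step 2 hides it in every other transfer.

Distinct instances use separate coins, so these shifts combine into one invisible translation. Hence $\delta\le2K^2\varepsilon$.

### D. Communication

Pad the inputs to a length $D'\le D+K^3$ divisible by $\lfloor\Delta/2\rfloor K^2$. An outer share has length at most $3D'/\Delta$.

Outside the releases, each client sends $O(K^2)$ blocks of length at most $3\lambda D'/\Delta$, and one block of length at most $3D'/\Delta$.

There are at most $2K^3$ releases. A client sends at most one block in each release in which it is a helper. It is the source or controller of $O(K^2)$ releases, and sends $O(K)$ blocks in each. All these blocks have length at most $3\lambda^2D'/\Delta$.

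Since $\lambda K\ge1$, the total, including the header $U_k$, is

$$O(K^3\lambda^2D'/\Delta)=O\big(\rho^{-4}(K/\Delta)^3(D+K^3)\big).\qquad∎$$

## Appendix C. Proof of Theorem 3

We construct a random coalition that forges a pattern with exactly the law of the real pattern given $\tau_m=0$.

Put each $k\ne m$ in $T$ independently with probability $\theta_{k,m}$, independently of $\omega$. For a fixed $k$, abbreviate

$$\theta=\theta_{k,m},\qquad u=u_k,\qquad q=q_{k,m},\qquad b=v_kp_{k,m}.$$

By (2),

$$\theta\ge uq,\qquad\theta+(1-\theta)b\ge u. \tag{3}$$

Label the clients $k\ne m$ using independent coins as follows, reading $0/0$ as $0$.

1. A member of $T$ receives label H ("heard $m$") with probability $uq/\theta$.
2. Call $k$ *eligible* if it is an unlabeled member of $T$, or if it is honest with $\nu_k=1$ and $\tau_{k,m}=0$. This has probability $\psi=\theta-uq+(1-\theta)b$, and $\psi\ge u(1-q)$ by (3). An eligible client receives label M ("missed $m$") with probability $u(1-q)/\psi$.

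Let $L'$ be the set of labeled clients. Put $U'_k=U_k\cup\{m\}$ for label H, and $U'_k=U_k\setminus\{m\}$ for label M. Call the resulting pattern $\pi'$.

Averaged over $T$, client $k$ has label H with probability $uq$ and label M with probability $u(1-q)$. The labels are independent of one another and of all bits $\tau_{k,n}$ with $n\ne m$. Also $m\notin L'$. Hence $\pi'$ has the law of $\pi(\omega)$ given $\tau_m=0$.

Let $\varphi$ be as in Lemma 2. Since $\mathbb E[1-\varphi(\pi(\omega))]\le P_O$, we obtain

$$\mathbb E\,\varphi(\pi')\ge1-\frac{P_O}{1-u_m}. \tag{4}$$

Suppose $|T|\le t$. Take $B=\{m\}$ and $A=[K]\setminus(T\cup\{m\})$, which is nonempty because $t\le K-2$. Then $\pi'$ is forgeable:

- Every client in $A\cap L'$ has label M, is seen, and really missed $m$. This gives (F1).
- (F2) is vacuous because $m\notin L'$.
- (F3) holds because only links from $m$ were altered.

As $T$ is independent of $\omega$, Lemma 2 gives $\mathbb E[\varphi(\pi')\mid T]\le\delta+\zeta$ whenever $|T|\le t$. Moreover $\mathbb E|T|=t^\star$, so Hoeffding's inequality yields

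$$\mathbb E\,\varphi(\pi')\le\delta+\zeta+\Pr(|T|>t)\le\delta+\zeta+\exp\Big(-\frac{2(t-t^\star)^2}K\Big).$$

Combining this with (4) proves the theorem. ∎
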